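\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dG}{d_{\mathsf{G}}}
\DeclareMathOperator{\sign}{sign}

\title{Vanishing Privacy Loss of Noisy-SGD\\ without Convexity and Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the privacy of the last iterate of clipped Noisy-SGD on a bounded convex domain. \citet{chien2025} proved a R\'enyi DP bound for non-convex losses with H\"older continuous gradient that stays finite as the number of iterations grows. Its limit, however, does not tend to zero with the dataset size $n$. For full batches we prove a Gaussian DP bound that is never worse than theirs and gives R\'enyi loss $O(\alpha/n^2)$, uniformly in the number of iterations, the order $\alpha$ and the dimension. It needs no assumption on the losses. It also improves the rate $O(\alpha/n)$ known for smooth convex losses. Without convexity the constant is exponential in the ratio of drift to noise, and we show that this is unavoidable. In the parameter ranges of our lower bounds, the worst-case privacy loss is determined up to universal constants in the prefactor and the exponent. The main tool is a reflection lemma, which turns the total variation bound of reflection coupling into a Gaussian DP bound with no loss.
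\end{abstract}

\section{Introduction}

Most differentially private (DP) training is done with Noisy-SGD, or DP-SGD \citep{abadi2016}, which clips per-sample gradients and adds Gaussian noise at each step. Composition theorems charge for every step, even when only the final model is released. Hidden-state analyses avoid this. They give a privacy loss that is bounded in the number of steps $T$ for smooth strongly convex losses \citep{ye2022}, and for smooth convex losses on a bounded domain \citep{altschuler2022,bok2024}. \citet{chien2025} extended the latter result to non-convex losses with H\"older continuous gradient.

These bounds give up something that composition has. With all other parameters fixed, the R\'enyi loss from composition decays like $1/n^2$ in the dataset size. The time-uniform bounds for convex losses decay like $1/n$. The time-uniform R\'enyi bounds for non-convex losses \citep{chien2025,liang2025} do not decay at all: they remain positive even when the two datasets produce identical updates. This raises a question. \textit{Can the privacy loss be bounded in $T$ and of order $1/n^2$ at the same time, and what is the true price of dropping convexity?}

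\begin{table}[h]
\centering
\caption{Full batch guarantees that hold for all $T$ on a bounded domain. The last column shows the resulting R\'enyi bound as $n\to\infty$, with the other parameters fixed.}
\vspace{0.1in}
\begin{tabular}{@{}llll@{}}
\toprule
 & Losses & Notion & Dependence on $n$\\ \midrule
\citet{altschuler2022} & convex, smooth & R\'enyi DP & $1/n$\\
\citet{bok2024} & convex, smooth & Gaussian DP & $1/n$\\
\citet{liang2025} & smooth & R\'enyi DP & no decay\\
\citet{chien2025} & H\"older gradient & R\'enyi DP & no decay\\
This paper & arbitrary & Gaussian DP & $1/n^2$ (optimal)\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Contributions and Analysis Overview}

Let $\cK\subset\R^d$ be closed and convex with diameter $D>0$, and let $\ell_i$ be the loss of the $i$-th data point. We study the iteration
\begin{equation}\label{eq:sgd}
W_{t+1}=\Pi_{\cK}[\psi_t(W_t)+G_t],\qquad
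\psi_t(x)=x-\frac{\eta}{b}\sum_{i\in\mathcal B_t}\Pi_{B_K}[\nabla\ell_i(x)].
\end{equation}
Here $\Pi$ is Euclidean projection, $B_K$ is the ball of radius $K$, $\mathcal B_t$ is a batch of size $b$, and the $G_t\sim\mathcal N(0,\sigma^2I)$ are independent. Throughout, $s=2\eta K/n$ is the sensitivity of a full batch step.

\textbf{Contributions.} We answer both parts of the question.
\begin{itemize}
\item \emph{Upper bound.} However long the full batch algorithm runs, it satisfies the Gaussian DP guarantee that composition gives for $T_\star$ steps. The number $T_\star$ is explicit and independent of $n$, $d$ and $T$ (Theorem~\ref{thm:main}). For smooth convex losses it can be taken to be $(1+\sqrt{\pi/2}\,D/\sigma)^2$. The result follows from an accountant (Theorem~\ref{thm:account}) that is never worse than the full batch theorems of \citet{chien2025}. In the non-convex setting of their Figure~1, it lowers the limiting R\'enyi bound by a factor of more than $27$.
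\item \emph{Lower bound.} Let $H=\eta KD/\sigma^2$. For non-convex losses, under the conditions of Theorem~\ref{thm:lower}, the worst-case R\'enyi loss of order two lies between $c\min(H,e^{cH}/n^2)$ and $C\min(H,e^{2H}/n^2)$. So the loss really does have a plateau, which ends when $n=e^{\Theta(H)}$.
\item \emph{Exact amplification by iteration.} For every concave modulus of continuity of the update and every number of steps, we find the exact worst-case Gaussian DP cost of a change in the starting point (Lemma~\ref{lem:forget}).
\end{itemize}

\textbf{Analysis.} Shifted divergence analysis forces two trajectories to meet with probability one, and pays for pushing them across the whole domain. That payment is what prevents decay in $n$. Under reflection coupling the trajectories meet at no cost, but only with some probability, which ordinarily gives just a total variation bound. We show that the same probability controls the whole trade-off curve (Lemma~\ref{lem:reflect}). The proof is a two-point maximum principle, modeled on the proof of Ehrhard's inequality by \citet{borell2003}. It follows that a gradient used $k$ steps before the end costs at most $\gamma_ks/\sigma$, where $\gamma_k$ is the survival probability of an explicit chain on the half-line. We charge recent steps by composition and old steps by the summable sequence $\gamma_k$.

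For the lower bound we fit an exponentially long helix into the domain and use clipping to drive the iterate along it. The final position then records the total drift.

\section{Preliminaries}

\textbf{Notations.} We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, and $x\wedge y=\min(x,y)$. The function
\[
\theta(m)=2\Phi(m/2)-1
\]
is the total variation distance between $\mathcal N(0,1)$ and $\mathcal N(m,1)$, and $\theta^{-1}(1)=\infty$. Two datasets are adjacent if they differ by replacing one point. Primes refer to the second dataset. The initial point $W_0\in\cK$ and the batches are independent of the data and of the noise. All maps are Borel measurable.

\textbf{Gaussian and R\'enyi differential privacy.} An algorithm is $(\alpha,\varepsilon)$-RDP if the R\'enyi divergence $D_\alpha$ between its outputs on adjacent datasets is at most $\varepsilon$ \citep{mironov2017}. We use the following equivalent form of Gaussian DP \citep{dong2022}.

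\begin{definition}[Gaussian DP]
For random variables $X,Y$ let
\[
\dG(X,Y)=\sup_f\big|\Phi^{-1}(\E f(X))-\Phi^{-1}(\E f(Y))\big|,
\]
where $f$ ranges over \emph{tests}, that is, functions with values in a compact subset of $(0,1)$. The iteration \eqref{eq:sgd} is $\mu$-GDP if $\dG(W_T,W_T')\le\mu$ for all adjacent datasets.
\end{definition}

\begin{lemma}[\citealp{dong2022}]\label{lem:gdp}
Post-processing does not increase $\dG$. An adaptive composition of Gaussian mechanisms with noise $\mathcal N(0,\sigma^2I)$ and sensitivities $a_0,\dots,a_{T-1}$ has $\dG\le\|a\|_2/\sigma$. If $\dG(X,Y)\le\mu$, then $D_\alpha(X\|Y)\le\alpha\mu^2/2$ for all $\alpha>1$.
\end{lemma}

Clearly $\dG$ satisfies the triangle inequality. For $m\ge0$ the function $y\mapsto\Phi(\Phi^{-1}(y)+m)$ is concave, since its derivative $\exp(-m\Phi^{-1}(y)-m^2/2)$ is nonincreasing. Hence
\begin{equation}\label{eq:convex}
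\{(x,y)\in(0,1)^2:|\Phi^{-1}(x)-\Phi^{-1}(y)|\le m\}\quad\text{is convex.}
\end{equation}
To bound $\dG$ we may therefore condition on any variable that has the same law in both runs.

\textbf{Potential assumptions on the loss.} A nondecreasing function $g$ with $g(0)=0$ is a \emph{modulus} of $\psi$ if $\|\psi(x)-\psi(y)\|\le g(\|x-y\|)$ on $\cK$. It may jump at $0$. In each of the following classes, every $\psi_t$ has modulus $g(r)=r+\omega(r)$, with $\omega$ nondecreasing and concave.
\begin{itemize}
\item[(C)] The losses are convex and $L$-smooth, their gradients have norm at most $K$ on $\cK$, and $\eta\le2/L$. Then $\omega=0$ \citep{hardt2016}.
\item[(H)] $\|\nabla\ell_i(x)-\nabla\ell_i(y)\|\le L\|x-y\|^\lambda$ on $\cK$, with $\lambda\in(0,1]$. Then $\omega(r)=\eta\min(Lr^\lambda,2K)$, because clipping is $1$-Lipschitz and has range $B_K$.
\item[(A)] The losses are arbitrary, and $\nabla\ell_i$ may be any vector field. Then $\omega(r)=2\eta K$ for $r>0$.
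\end{itemize}

\textbf{The distance chain.} Run a Brownian motion with variance $4\sigma^2$ per unit time from $a\ge0$, absorb it at $0$, and let $B^a$ be its position at time one. For bounded $q$ on $[0,\infty)$ with $q(0)=0$, the reflection principle gives
\begin{equation}\label{eq:R}
\cR q(a):=\E q(B^a)=\E\big[\sign(a+2\sigma Z)\,q(|a+2\sigma Z|)\big].
\end{equation}
The first expression shows that $\cR$ preserves order. The second shows that $\cR q$ is smooth, and that it is nondecreasing when $q$ is.

\begin{definition}[Survival probabilities]\label{def:gamma}
Given a modulus $g$, set
\[
p_1=\cR\mathbf 1_{(0,\infty)},\qquad p_{k+1}=\cR\big[r\mapsto p_k(g(r\wedge D))\big],\qquad \gamma_k=\sqrt{2\pi}\,\sigma\,p_k'(0).
\]
\end{definition}

Consider the Markov chain $R_{k+1}\sim B^{g(R_k\wedge D)}$. If $R_1\sim B^a$, then $\Prob(R_k>0)=p_k(a)$. Differentiating \eqref{eq:R} gives $\sqrt{2\pi}\,\sigma(\cR q)'(0)=\int_0^\infty q(2\sigma z)ze^{-z^2/2}dz$. Therefore
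\begin{equation}\label{eq:gamma}
\gamma_k=\Prob(R_k>0)\quad\text{when $R_1/(2\sigma)$ has density $ze^{-z^2/2}$ on $(0,\infty)$.}
\end{equation}
In particular $1=\gamma_1\ge\gamma_2\ge\cdots$, and the Markov property gives
\begin{equation}\label{eq:submult}
\gamma_{j+k}\le p_k(g(D))\,\gamma_j.
\end{equation}

\section{Hidden state privacy loss analysis by reflection}

We first treat full batches, $\mathcal B_t=\{1,\dots,n\}$. We then give lower bounds, and finally turn to mini-batches.

\subsection{Full batch case}

\begin{theorem}[Privacy loss of Noisy-GD]\label{thm:main}
Suppose that all update maps have modulus $r+\omega(r)$, with $\omega$ nondecreasing and concave, as in (C), (H) or (A). Put
\[
\Lambda=\frac{1}{8\sigma^2}\Big(4\int_0^D\omega(r)\,dr+\omega(D)^2\Big),\qquad
T_\star=16\Big\lceil\frac{D^2}{\sigma^2}\Big\rceil(1+\Lambda)^{3/2}e^{\Lambda}.
\]
For every $T$, the full batch iteration \eqref{eq:sgd} is $\mu$-GDP, and so $(\alpha,\alpha\mu^2/2)$-RDP for all $\alpha>1$, with
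\begin{equation}\label{eq:main}
\mu^2=\min\Big\{\Big(\frac{2\eta K}{n\sigma}\Big)^2\min(T,T_\star),\ \ 8\Lambda+\frac{s(4D+2\omega(D)+s)}{\sigma^2}\Big\}.
\end{equation}
If $\omega=0$, then $T_\star$ may be replaced by $(1+\sqrt{\pi/2}\,D/\sigma)^2$.
\end{theorem}

The first term in \eqref{eq:main} is the new one. The second is a closed form for what shifts alone achieve. Both are feasible values of the following accountant, which accepts any modulus, including $g(r)=cr$ with $c<1$ for strongly convex losses.

\begin{theorem}[Privacy accountant]\label{thm:account}
Suppose that all update maps have modulus $g$. Let $\beta_t\in[0,1]$, $a_t\ge0$ and $z_t\ge0$ satisfy $z_T=0$ and
\[
z_{t+1}\ge\min\{D,\ g(z_t)+\beta_ts-a_t,\ z_t+2\eta K-a_t\},\qquad 0\le t<T.
\]
Then the full batch iteration \eqref{eq:sgd} is $\mu$-GDP with
\begin{equation}\label{eq:account}
\mu=\frac1\sigma\Big(\sum_{t=0}^{T-1}a_t^2\Big)^{1/2}+\frac s\sigma\sum_{t=0}^{T-1}(1-\beta_t)\gamma_{T-t}.
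\end{equation}
\end{theorem}

\begin{proposition}[Comparison]\label{prop:compare}
Let $\varepsilon_{\rm CL}(\alpha,T)$ be the bound of Theorem~3.1 or Theorem~3.7 of \citet{chien2025}. Under the hypotheses of that theorem, some choice with $\beta\equiv1$ in Theorem~\ref{thm:account} has $\alpha\mu^2/2\le\varepsilon_{\rm CL}(\alpha,T)$. In class (H),
\begin{equation}\label{eq:floor}
\liminf_{T\to\infty}\varepsilon_{\rm CL}(\alpha,T)\ge\frac{2\alpha}{\sigma^2}\Big(sD+\frac{\eta LD^{1+\lambda}}{1+\lambda}\Big).
\end{equation}
\end{proposition}

So in class (H) the ratio of their limiting bound to ours grows like $n^2$. The gain is visible for small $n$ too. Their Figure~1 uses $L=\lambda=D=\sigma=1$, $K=2$, $\eta=0.1$ and $n=5$, for which the right side of \eqref{eq:floor} is $0.26\alpha$. Here $p_1(g(D))=\theta(1.1)<0.418$, so $\sum_k\gamma_k<1.72$ by \eqref{eq:submult}. Taking $\beta=a=z=0$ in \eqref{eq:account} gives $\varepsilon(\alpha)<0.0095\alpha$ for all $T$.

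In class (C), the best bound we know is that of \citet{bok2024}, namely $\mu_0^2=(3sD+s^2\lceil D/s\rceil)/\sigma^2$ for $T\ge D/s$. Since $\mu_0^2\ge4sD/\sigma^2$, Theorem~\ref{thm:main} gives $\mu\le s/\sigma+0.32\,\mu_0^2$. When the cost $s/\sigma$ of one step is negligible, this is an improvement throughout the range $\mu_0\le3$.

The proofs use five lemmas, which are proved in the appendix. The first is the key step. Let $q:[0,\infty)\to[0,1]$ be nondecreasing with $q(0)=0$. We say that a test $f$ on $\R^d$ has \emph{profile} $q$ if
\[
\theta\big(|\Phi^{-1}(f(x))-\Phi^{-1}(f(y))|\big)\le q(\|x-y\|)\quad\text{for all }x,y.
\]

\begin{lemma}[Reflection lemma]\label{lem:reflect}
If $f$ has profile $q$ and $G\sim\mathcal N(0,\sigma^2I)$, then $x\mapsto\E f(x+G)$ has profile $\cR q$.
\end{lemma}

Reflection coupling gives the same statement with $|f(x)-f(y)|$ on the left side of the definition. That version gives no multiplicative control of rare events, which privacy requires. Iterating Lemma~\ref{lem:reflect} gives an exact result.

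\begin{lemma}[Exact amplification by iteration]\label{lem:forget}
Let $\phi_1,\phi_2,\ldots:\cK\to\R^d$ have modulus $g$. For $x\in\R^d$ put $X_1^x=\Pi_\cK[x+G_0]$ and $X^x_{j+1}=\Pi_\cK[\phi_j(X_j^x)+G_j]$. Then
\begin{equation}\label{eq:forget}
\dG(X_k^x,X_k^y)\le\theta^{-1}\big(p_k(\|x-y\|)\big)\qquad\text{and}\qquad \dG(X_k^x,X_k^y)\le\gamma_k\|x-y\|/\sigma.
\end{equation}
If $g$ is concave, the first bound is attained for every $k$ and every distance. Equality holds for $\cK=[-D/2,D/2]$, $\phi_j(w)=\frac12\sign(w)g(2|w|)$ and $y=-x$.
\end{lemma}

The next lemma is the shifted interpolation argument of \citet{bok2024}, stated for general maps. The one after it gives an explicit choice of shifts.

\begin{lemma}[Shift lemma]\label{lem:shift}
Let $X_t$ and $\hat X_t$ follow \eqref{eq:sgd} with arbitrary maps $\psi_t$ and $\hat\psi_t$, from points of $\cK$ at distance at most $z_0$. Let $a_t,e_t,z_t\ge0$ satisfy $z_T=0$ and $z_{t+1}\ge\min(D,e_t-a_t)$. Suppose that $\|x-y\|\le z_t$ implies $\|\psi_t(x)-\hat\psi_t(y)\|\le e_t$. Then $\dG(X_T,\hat X_T)\le\|a\|_2/\sigma$.
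\end{lemma}

\begin{lemma}[Shift allocation]\label{lem:schedule}
Let $w\ge0$ be continuous, nondecreasing and concave on $[0,D]$. Let $\delta\ge0$ with $w(0)+\delta>0$. There are $D=z_0>z_1>\dots>z_k=0$, with $k\le\lceil D/\delta\rceil$ if $\delta>0$, such that
\[
\sum_{t<k}\big(z_t+w(z_t)-z_{t+1}\big)^2\le4\int_0^Dw(r)\,dr+w(D)^2+k\delta^2.
\]
\end{lemma}

\begin{lemma}[Tail of the survival probabilities]\label{lem:tail}
In the setting of Theorem~\ref{thm:main}, write $S(\tau)=\sum_{j>\tau}\gamma_j$.
\begin{enumerate}
\item[(a)] There is an integer $\tau\ge0$ with $\sqrt\tau+S(\tau)\le\sqrt{T_\star}$.
\item[(b)] For each $u\ge1$ there is an integer $0\le\tau\le T_\star(1+\log u)$ with $S(\tau)\le\sqrt{T_\star}/u$.
\item[(c)] If $\omega=0$, then $S(0)\le1+\sqrt{\pi/2}\,D/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:account}]
Condition on $W_0=W_0'$. By clipping, $\|\psi_t-\psi_t'\|\le s$ everywhere. Let $\hat\psi_t=(1-\beta_t)\psi_t+\beta_t\psi_t'$. This map has modulus $g$ and moves each point by at most $\eta K$. Let $\hat W_t$ be the corresponding process. If $\|x-y\|\le z_t$, then
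\[
\|\psi_t(x)-\hat\psi_t(y)\|\le\min\{g(z_t)+\beta_ts,\ z_t+2\eta K\}.
\]
So Lemma~\ref{lem:shift} gives $\dG(W_T,\hat W_T)\le\|a\|_2/\sigma$.

Let $V^{(t)}$ be the output of the process that uses $\psi'_j$ for $j<t$ and $\hat\psi_j$ for $j\ge t$. Thus $V^{(0)}=\hat W_T$ and $V^{(T)}=W_T'$ in law. The processes defining $V^{(t)}$ and $V^{(t+1)}$ have the same law at time $t$, so we may condition on a common state $w$ at that time. They move to $\hat\psi_t(w)$ and $\psi_t'(w)$, which are at most $(1-\beta_t)s$ apart. From there they use the same maps and receive noise $T-t$ times. Lemma~\ref{lem:forget} gives
\[
\dG(V^{(t)},V^{(t+1)})\le\gamma_{T-t}(1-\beta_t)s/\sigma.
\]
The triangle inequality now yields \eqref{eq:account}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0\le\tau\le T$ take $z\equiv0$. Take $\beta_t=1$ and $a_t=s$ on the last $\tau$ steps, and $\beta_t=a_t=0$ before them. Then \eqref{eq:account} becomes
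\[
\mu=\frac s\sigma\Big(\sqrt\tau+\sum_{j=\tau+1}^T\gamma_j\Big).
\]
The choice $\tau=T$ gives $s\sqrt T/\sigma$. If $T>T_\star$, Lemma~\ref{lem:tail}(a) gives $s\sqrt{T_\star}/\sigma$. If $\omega=0$, use $\tau=0$ and Lemma~\ref{lem:tail}(c).

For the second term, let $\omega_+$ be $\omega$ with its value at $0$ replaced by the right limit. Apply Lemma~\ref{lem:schedule} with $w=\omega_++s$ and $\delta=0$. Take $\beta\equiv1$ and $a_t=z_t+w(z_t)-z_{t+1}$. If $T>k$, precede this schedule by $T-k$ steps with $z_t=D$ and $a_t=0$. If $T<k$, keep only its last $T$ steps. The result is feasible, and $\|a\|_2^2\le8\sigma^2\Lambda+4sD+2s\omega(D)+s^2$.
\end{proof}

\subsection{Lower bounds}

Fix $n,\eta,K,D,\sigma$ and one of the classes (C), (H), (A). Let $\varepsilon_\star$ and $\mu_\star$ be the suprema of $D_2(W_T\|W_T')$ and $\dG(W_T,W_T')$ for the full batch iteration. The suprema run over $T$, the dimension, the domain, the initial point and all adjacent datasets in the class. These are the best possible guarantees that are uniform in time and dimension.

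\begin{theorem}[Worst-case privacy loss]\label{thm:lower}
There are universal constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Suppose that $\rho:=\frac s\sigma(1+\frac D\sigma)\le1$. In each of the three classes,
\[
c\rho^2\le\varepsilon_\star\le\mu_\star^2\le16(1+\Lambda)^{3/2}e^\Lambda\rho^2.
\]
\item[(b)] Consider class (A), or class (H) with $K\le cLD^\lambda$. Suppose that $\eta K\le D/4$, $n\ge C$ and $H:=\eta KD/\sigma^2\ge C$. Then
\[
c\min\Big\{H,\frac{e^{cH}}{n^2}\Big\}\le\varepsilon_\star\le\mu_\star^2\le C\min\Big\{H,\frac{e^{2H}}{n^2}\Big\}.
\]
The lower bound holds already for infinitely differentiable losses on a ball of dimension at most $H$.
\end{enumerate}
\end{theorem}

Part (a) shows that the rate $1/n^2$ is optimal. It also shows that Theorem~\ref{thm:main} is tight up to a constant factor when $\rho\le1$ and $\Lambda=O(1)$, which includes convex losses.

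Part (b) allows arbitrarily small step sizes. It shows that $e^\Lambda$ cannot be replaced by a subexponential function. For a target $\varepsilon\le1$ with $n^2\varepsilon$ large, the largest $H$ with $\varepsilon_\star\le\varepsilon$ is of order $\log(n^2\varepsilon)$. By \eqref{eq:floor}, the earlier bound certifies this target only for $H=O(\varepsilon)$.

The proof is in Appendix~\ref{apx:lower}. Half of the data holds the iterate near a helix of length $e^{cH}$. A bounded potential cannot push at a constant rate along so long a curve. However, three bounded periodic potentials can, once their gradients are clipped. The resulting displacement grows like $T$ and its fluctuations like $\sqrt T$, as for a random walk on the whole line.

\subsection{Mini-batch cases}

Once the batches are fixed, Lemma~\ref{lem:forget} applies unchanged. Old steps can therefore be charged as above, while any composition accountant handles the recent ones.

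\begin{theorem}[Privacy loss of Noisy-SGD]\label{thm:batch}
Let $\omega$, $\Lambda$ and $T_\star=16\lceil D^2/\sigma^2\rceil(1+\Lambda)^{3/2}e^\Lambda$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] \textbf{Subsampling without replacement.} Let the batches be independent uniform subsets of size $b$, independent of $W_0$. Let $\varepsilon_1(\alpha)$ be an RDP bound for one step, valid from every fixed iterate. For all $T$ and $\alpha\ge2$, the iteration \eqref{eq:sgd} is $(\alpha,\varepsilon)$-RDP with
\[
\varepsilon=T_\star\Big[\Big(1+\log\frac nb\Big)\varepsilon_1(2\alpha-1)+\frac{3\alpha}2\Big(\frac{2\eta K}{n\sigma}\Big)^2\Big].
\]
\item[(b)] \textbf{Shuffled cyclic mini-batch.} Suppose that each epoch partitions the data into $n/b$ batches. After any whole number of epochs, \eqref{eq:sgd} is $\mu$-GDP with
\[
\mu=\frac{2\eta K}{b\sigma}\Big(\sqrt2+\sqrt{bT_\star/n}\Big).
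\]
\end{enumerate}
\end{theorem}

For fixed $\alpha$, $b$ and $\eta K/\sigma$, one can take $\varepsilon_1(\alpha)=O(1/n^2)$ \citep{wang2019}. Part (a) then gives $O(\log n/n^2)$ uniformly in $T$. The proof is in Appendix~\ref{apx:batch}.

\section{Related Works}

Hidden-state bounds on bounded domains mostly descend from amplification by iteration \citep{feldman2018}. \citet{altschuler2022} obtained the convergent bound for convex losses. Their matching lower bound concerns small noise, with $sD/\sigma^2$ bounded below, so it does not conflict with ours. \citet{bok2024} carried the method over to trade-off functions and solved the unconstrained strongly convex case exactly. We claim no improvement in that case. \citet{chien2025}, whose result is our starting point, introduced forward distance tracking and the H\"older reduction lemma into this analysis. The constraints of Theorem~\ref{thm:account} with $\beta\equiv1$ combine their ideas with those of \citet{bok2024}. \citet{bravo2025} optimize shifts under a modulus of continuity, and \citet{liang2025} give closed forms for smooth losses. By a different route, \citet{asoodeh2023} prove convergent $(\varepsilon,\delta)$ bounds for arbitrary clipped losses, using subsampling and one-step contraction of the hockey-stick divergence. \citet{annamalai2024} constructs a non-convex loss that encodes earlier iterates in the last one, so that hiding them does not help. Our lower bound has to respect both a bounded domain and a smoothness constraint.

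The closest recent work concerns mixing. \citet{daeijavad2026} bound the mixing time of projected Langevin Monte Carlo for smooth non-convex potentials. They iterate a contraction over blocks of steps, obtained from Gaussian shifts, and show that its exponential rate is sharp. Without clipping their parameter is $8\Lambda$ in our notation, and Lemma~\ref{lem:tail} uses the same block contraction. Our extremal example in Lemma~\ref{lem:forget} extends their concave quadratic, which that lemma shows to be exactly extremal. Their R\'enyi mixing bound could be combined with composition, but the number of steps charged would grow with both $\log n$ and $\alpha$. This would give neither a Gaussian DP bound that decays with $n$ nor the rate $1/n^2$. \citet{lu2025} prove exponentially decaying R\'enyi bounds between two starting points of a non-convex diffusion, with constants that depend on the order.

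Reflection coupling is due to \citet{lindvall1986}, and \citet{eberle2016} developed it for non-convex drifts. Sticky couplings \citep{eberle2019,durmus2024} give time-uniform total variation bounds between processes with different drifts. They are the total variation precedent for our result. The maximum principle in Lemma~\ref{lem:reflect} combines the transformation $\Phi^{-1}$ of \citet{borell2003} with the comparison to a one-dimensional solution used by \citet{andrews2013}.

\section{Conclusions and Open problems}

On a bounded domain, the last iterate of clipped Noisy-GD is as private as a fixed number of composed steps, whatever the losses and the dataset size. Without convexity that number is exponentially large in the worst case. Several questions remain.

\textbf{The constant in the exponent.} The two exponents in Theorem~\ref{thm:lower}(b) differ by a large constant factor. The lower bound also uses a particular finite $T$. We do not know whether the stationary laws obey it.

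\textbf{Inactive clipping.} Our construction uses clipping to produce a drift that is not a gradient. It is open whether a polynomial dependence on $\Lambda$ is possible for small steps when clipping never acts.

\textbf{Subsampling.} We do not know whether the factor $\log(n/b)$ in Theorem~\ref{thm:batch}(a) can be removed.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:reflect}}

\textbf{Reductions.} Fix $x\ne y$. The restriction of $f$ to any line parallel to $x-y$ has profile $q$. Condition on the component of $G$ orthogonal to $x-y$. By \eqref{eq:convex}, it is enough to treat $d=1$.

Again by \eqref{eq:convex}, the Lipschitz test $x\mapsto\E f(x+\delta Z)$ has profile $q$. The conclusion for these tests implies the conclusion for $f$ as $\delta\to0$. So we may assume that $f$ is Lipschitz.

Now $\Phi^{-1}\circ f$ is bounded and Lipschitz. Since $\cR$ preserves order, we may replace $q$ by the smaller function
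\[
r\mapsto\theta\Big(\sup_{|x-y|\le r}|\Phi^{-1}(f(x))-\Phi^{-1}(f(y))|\Big).
\]
Then $q$ is Lipschitz and $\sup q<1$. Hence $h(z)=\frac12(1+\sign(z)q(2|z|))$ is also a Lipschitz test.

\textbf{A parabolic equation.} For $0\le t\le\sigma^2$ put
\[
u(t,x)=\Phi^{-1}\big(\E f(x+\sqrt tZ)\big),\qquad v(t,z)=\Phi^{-1}\big(\E h(z+\sqrt tZ)\big).
\]
Both functions are bounded and continuous. For $t>0$ they are smooth, with uniformly bounded first space derivatives. The heat equation and $\Phi''(u)=-u\Phi'(u)$ give
\[
u_t=\tfrac12(u_{xx}-uu_x^2),\qquad v_t=\tfrac12(v_{zz}-vv_z^2).
\]
For $z\ge0$ we have $2v(0,z)=\theta^{-1}(q(2z))$ and, by \eqref{eq:R}, $2v(\sigma^2,z)=\theta^{-1}(\cR q(2z))$. By symmetry $v(t,0)=0$.

For $m\in\R$ and $z\ge0$ define
\[
F(t,m,z)=u(t,m+z)-u(t,m-z)-2v(t,z).
\]
Then $F\le0$ at $t=0$, and $F=0$ at $z=0$. Write $u_\pm=u(t,m\pm z)$, $A_\pm=u_x(t,m\pm z)$ and $V=v_z(t,z)$. We have $F_m=A_+-A_-$ and $F_z=A_++A_--2V$, so $A_\pm-V=\frac12(F_z\pm F_m)$. Therefore
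\begin{align*}
F_t&=\tfrac12F_{zz}-\tfrac12\big(u_+A_+^2-u_-A_-^2-2vV^2\big)\\
&=\tfrac12F_{zz}-\tfrac12V^2F-\tfrac12u_+(A_++V)(A_+-V)+\tfrac12u_-(A_-+V)(A_--V)\\
&=\tfrac12F_{zz}-\tfrac12V^2F+\mathbf b\cdot(F_m,F_z),
\end{align*}
where $\mathbf b$ is a bounded vector field.

\textbf{Maximum principle.} Fix $M>1+\sup\|\mathbf b\|$ and $\delta>0$, and let $P=\delta e^{Mt}(1+m^2+z^2)$. Suppose that $F-P$ is positive somewhere. Since $F$ is bounded, $F-P$ attains a positive maximum, at a point with $t>0$ and $z>0$. At that point
\[
F>0,\qquad F_t\ge MP,\qquad F_{zz}\le P_{zz}\le2P,\qquad \|(F_m,F_z)\|=\|(P_m,P_z)\|\le P.
\]
The equation gives $MP\le(1+\sup\|\mathbf b\|)P$, a contradiction. Letting $\delta\to0$ yields $F\le0$. At $t=\sigma^2$ this says that $u(\sigma^2,x)-u(\sigma^2,y)\le\theta^{-1}(\cR q(x-y))$ for $x\ge y$. The same argument for $x\mapsto f(-x)$ gives the other sign. \qed

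\subsection{Proof of Lemma~\ref{lem:forget}}

Let $f$ be a test on $\cK$. The test $f\circ\Pi_\cK$ has profile $\mathbf 1_{(0,\infty)}$, so its Gaussian average has profile $p_1$ by Lemma~\ref{lem:reflect}. Suppose that a test $F$ has profile $p_j$. The projection is $1$-Lipschitz and its range has diameter $D$, so $F\circ\phi_i\circ\Pi_\cK$ has profile $r\mapsto p_j(g(r\wedge D))$. Its Gaussian average therefore has profile $p_{j+1}$. Working backwards from the last step, we find that $x\mapsto\E f(X_k^x)$ has profile $p_k$. This is the first bound in \eqref{eq:forget}.

Cut the segment from $x$ to $y$ into $l$ equal pieces. The triangle inequality gives the bound $l\,\theta^{-1}(p_k(\|x-y\|/l))$. Since $\theta'(0)=1/\sqrt{2\pi}$, this tends to $\gamma_k\|x-y\|/\sigma$ as $l\to\infty$.

Now let $g$ be concave and $\phi(w)=\frac12\sign(w)g(2|w|)$. For $w\ge0\ge w'$, concavity gives $\phi(w)-\phi(w')\le g(w-w')$. For points of the same sign, subadditivity gives $|\phi(w)-\phi(w')|\le\frac12g(2|w-w'|)\le g(|w-w'|)$. So $\phi$ has modulus $g$.

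Put $e_k(x)=\E\sign(X_k^x)$. Then $e_1(x)=\E\sign(x+\sigma Z)$ and $e_{k+1}(x)=\E e_k(\phi(\Pi_\cK[x+\sigma Z]))$. By \eqref{eq:R} and induction, $e_k(x)=\sign(x)p_k(2|x|)$. The law of $X_k^x$ has no atom at $0$, so
\[
\Prob(X_k^{\pm a/2}>0)=\tfrac12(1\pm p_k(a)).
\]
Tests approximating $\mathbf 1_{(0,\infty)}$ give $\dG(X_k^{a/2},X_k^{-a/2})\ge\theta^{-1}(p_k(a))$. \qed

\subsection{Proof of Lemma~\ref{lem:shift}}

Let $G_t$ be the noise of $X_t$. Put $Y_0=\hat X_0$ and
\[
Y_{t+1}=\Pi_\cK[\hat\psi_t(Y_t)+G_t+U_t],\qquad U_t=\Pi_{B_{a_t}}[\psi_t(X_t)-\hat\psi_t(Y_t)].
\]
If $\|X_t-Y_t\|\le z_t$, then $\|X_{t+1}-Y_{t+1}\|\le\min(D,(e_t-a_t)_+)\le z_{t+1}$. Hence $Y_T=X_T$.

The variable $Y_T$ is obtained from $(G_t+U_t)_{t<T}$ by the same map that produces $\hat X_T$ from its noise. By induction on $t$, the shift $U_t$ is a function of $(G_j+U_j)_{j<t}$. Also $\|U_t\|\le a_t$. Composition and post-processing (Lemma~\ref{lem:gdp}) finish the proof. \qed

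\subsection{Proof of Lemma~\ref{lem:schedule}}

If $z_t>w(0)+\delta$, let $z_{t+1}\in(0,z_t)$ solve $z_{t+1}+w(z_{t+1})+\delta=z_t$. Otherwise put $z_{t+1}=0$ and stop. Every step but the last decreases $z$ by at least $w(0)+\delta$ and leaves it positive. So the process stops, and $k\le\lceil D/\delta\rceil$ if $\delta>0$.

Let $V(z)=4\int_0^zw+w(z)^2$. Consider a step from $z$ to $z'$, with $\Delta=z-z'$ and $a=\Delta+w(z)$. Concavity gives $4\int_{z'}^zw\ge2\Delta(w(z)+w(z'))$. For a step that is not the last, it follows that
\[
a^2-\big(V(z)-V(z')\big)\le(\Delta-w(z'))^2=\delta^2.
\]
For the last step it follows that $a^2-V(z)\le z^2-2zw(0)\le\delta^2$, because $0<z\le w(0)+\delta$. Sum over the steps. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Put $k=\lceil D^2/\sigma^2\rceil$.

\textbf{Decay over a block.} Run the extremal example of Lemma~\ref{lem:forget} for $k$ steps from the states $\pm D/2$. Its map sends them to $\pm g(D)/2$, so the outputs are at distance $\dG=\theta^{-1}(p_k(g(D)))$. We can also bound this distance by Lemma~\ref{lem:shift}. Use Lemma~\ref{lem:schedule} with $w=\omega_+$ and $\delta=D/k$, followed if necessary by steps with $z_t=a_t=0$. This gives $\dG^2\le8\Lambda+1$. Hence
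\[
p_k(g(D))\le1-\kappa,\qquad\kappa:=2\Phi\big(-\sqrt{2\Lambda+1/4}\big).
\]
The standard estimate $\Phi(-x)\ge2\Phi'(x)/(x+\sqrt{x^2+4})\ge\Phi'(x)/\sqrt{x^2+2}$ yields
\begin{equation}\label{eq:kappa}
1/\kappa\le2.14\sqrt{1+\Lambda}\,e^\Lambda.
\end{equation}

\textbf{The first block.} We have $g(r\wedge D)\le r+\omega(D)$. So the chain started from $B^a$ survives $k$ rounds only if $x+\nu t+\mathsf B_t>0$ on $[0,k]$. Here $\mathsf B$ is the standard Brownian motion driving it, $x=a/(2\sigma)$ and $\nu=\omega(D)/(2\sigma)$. The first-passage formula gives
\[
p_k(a)\le\Phi\Big(\frac{\nu k+x}{\sqrt k}\Big)-e^{-2\nu x}\,\Phi\Big(\frac{\nu k-x}{\sqrt k}\Big).
\]
Both sides vanish at $a=0$. Comparing derivatives there gives $\gamma_k\le k^{-1/2}+\sqrt{\pi/2}\,\omega(D)/\sigma$. Concavity of $\omega$ implies $\omega(D)D/\sigma^2\le4\Lambda$. If $k\ge2$, then $k\le2D^2/\sigma^2$, and so
\[
\sqrt k\,\gamma_k\le1+8\Lambda.
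\]
This also holds for $k=1$.

\textbf{Parts (a) and (b).} Let $T_0=k/\kappa$ and $u\ge1$. Put
\[
i=\Big\lceil\frac1\kappa\log\frac{u(1+8\Lambda)}{\sqrt\kappa}\Big\rceil,\qquad\tau=(i+1)k.
\]
By \eqref{eq:submult} and monotonicity, $S(\tau)\le k\gamma_k(1-\kappa)^i/\kappa\le\sqrt{T_0}/u$. Next use \eqref{eq:kappa}, $2\kappa\le1.24$ and $\log(1+8\Lambda)\le0.64+2\Lambda$. They give
\[
\tau\le T_0\Big(2\kappa+\log\frac{u(1+8\Lambda)}{\sqrt\kappa}\Big)\le T_0\big(2.75(1+\Lambda)+\log u\big).
\]
By \eqref{eq:kappa}, $T_\star\ge7.4(1+\Lambda)T_0$. This proves (b). Taking $u=1$ proves (a), since $(\sqrt{2.75}+1)^2<7.4$.

\textbf{Part (c).} Use the chain in \eqref{eq:gamma} with $g(r)=r$, and let $O_j=(R_j-D)_+$. We have $\E R_1=\sqrt{2\pi}\,\sigma$ and $\E R_1^2=8\sigma^2$. Optional stopping gives
\[
\E R_{j+1}=\E R_j-\E O_j,\qquad
\E R_{j+1}^2\ge\E R_j^2-2D\,\E O_j-\E O_j^2+4\sigma^2\gamma_{j+1}.
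\]
Also $\E R_{j+1}^2\le(D^2+4\sigma^2)\gamma_j\to0$. Summing over $j$, we obtain
\begin{equation}\label{eq:moments}
\sum_j\E O_j=\E R_1,\qquad4\sigma^2(S(0)-1)\le2D\,\E R_1+\sum_j\E O_j^2-\E R_1^2.
\end{equation}
Given $R_{j-1}\wedge D=r$, the density of $O_j$ at $w>0$ is proportional to
\[
e^{-(D+w-r)^2/(8\sigma^2)}\big(1-e^{-r(D+w)/(2\sigma^2)}\big).
\]
For $j=1$ it is proportional to $(D+w)e^{-(D+w)^2/(8\sigma^2)}$. The density of $R_1$ is proportional to $we^{-w^2/(8\sigma^2)}$. In both cases the ratio to the density of $R_1$ is nonincreasing in $w$. Chebyshev's association inequality, applied under the size-biased law of $R_1$, gives $\E O_j^2\le(\E R_1^2/\E R_1)\,\E O_j$. So $\sum_j\E O_j^2\le\E R_1^2$, and \eqref{eq:moments} gives $S(0)\le1+\sqrt{\pi/2}\,D/\sigma$. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}

Let $g_0(r)=r+\eta Lr^\lambda$. Theorem~3.7 of \citet{chien2025} minimizes
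\[
\frac\alpha{2\sigma^2}\sum_{t=\tau}^{T-1}\Big(\frac{s^2}{\tilde\beta_t}+\frac{\tilde a_t^2}{1-\tilde\beta_t}\Big)
\]
over $\tau$, $\tilde\beta_t\in[0,1]$ and $\tilde a_t\ge0$. The constraints are $A_T=0$, $g_0(A_t)=A_{t+1}+\tilde a_t$ and $A_\tau\ge D_\tau$, where $D_0=0$ and $D_{t+1}=\min(g_0(D_t)+s,D_t+2\eta K,D)$. Their Theorem~3.1 is a feasible value of the same program with $g_0(r)=cr$, where $c$ is the Lipschitz constant of the update. By Cauchy--Schwarz, each summand is at least $(s+\tilde a_t)^2$.

Use any modulus $g\le g_0$, and take $\beta\equiv1$. For $t<\tau$ take $z_t=D_t$ and $a_t=0$. For $t\ge\tau$ take $z_t=A_t$ and $a_t=s+\tilde a_t$. This is feasible in Theorem~\ref{thm:account}, which proves the first claim.

For the second, let $w(r)=s+\eta Lr^\lambda$. Since $s+\tilde a_t=w(A_t)+(A_t-A_{t+1})$ and $w$ is nondecreasing,
\[
(s+\tilde a_t)^2\ge4w(A_t)(A_t-A_{t+1})\ge4\int_{A_{t+1}}^{A_t}w.
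\]
So the sum is at least $4\int_0^{D_\tau}w$. It is also at least $(T-\tau)s^2$. If $\tau\ge D/s$, then $D_\tau=D$ and the first estimate gives \eqref{eq:floor}. Otherwise the second estimate tends to infinity with $T$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

Lemma~\ref{lem:gdp} gives $\varepsilon_\star\le\mu_\star^2$. The upper bounds follow from Theorem~\ref{thm:main}. For (a), use $\lceil D^2/\sigma^2\rceil\le(1+D/\sigma)^2$. For (b), use $\omega\le2\eta K$, $\Lambda\le9H/8$, $sD/\sigma^2=2H/n$ and $D^2/\sigma^2\ge4H\ge1$. For the lower bounds we will use Pinsker's inequality in the form $D_2\ge2\,\mathrm{TV}^2$.

\subsubsection{The lower bound in (a)}

Take $\cK=[-D/2,D/2]$ and $W_0=0$. Let one loss be $-Kx$ in the first dataset and $Kx$ in the second, and let all others be zero. The two drifts are $\pm s/2$. If $D<8\sigma$, take $T=1$. The event $\{W_1>0\}$ shows that $\mathrm{TV}\ge\theta(s/\sigma)\ge\theta(\rho/9)$.

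Otherwise take $T=\lfloor D^2/(32\sigma^2)\rfloor\ge D^2/(64\sigma^2)$. Drive both runs by the same noise, with partial sums $\Sigma_t$. Then $W_t\ge W_t'$ for all $t$. Since $\rho\le1$, we have $sT/2\le D/4$. So no projection acts on the event $E=\{\max_{t\le T}|\Sigma_t|\le D/4\}$. Kolmogorov's inequality gives $\Prob(E)\ge1/2$. By the Khatri--\v{S}id\'ak inequality, a symmetric convex set and a symmetric slab are nonnegatively correlated under a centered Gaussian measure. Hence
\[
\Prob(W_T>0)-\Prob(W_T'>0)\ge\Prob\big(E,\ |\Sigma_T|<sT/2\big)\ge\tfrac12\theta(s\sqrt T/\sigma)\ge\tfrac12\theta(\rho/9).
\]
In both cases $\mathrm{TV}\ge c\rho$. \qed

\subsubsection{The lower bound in (b)}

All constants below, including those in $O(\cdot)$, are universal.

Rescale space so that $D=4$, and let $h\le1$ be the rescaled value of $\eta K$. Then $H=4h/\sigma^2$. We construct functions $\bar\ell$ with Hessians of norm $O(1)$, and run the iteration with step size $h$ and clipping radius $1$. In the original coordinates the losses are $\ell(x)=\frac{KD}4\bar\ell(4x/D)$. Their gradients are $O(K/D)$-Lipschitz, so they belong to class (H) when $K\le cLD^\lambda$.

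The domain is the ball of radius $2$ in $\mathbb C^m=\R^{2m}$. Here $m=\lfloor\epsilon^4H/512\rfloor$, and $\epsilon$ is a small universal constant fixed in Step~3. By taking $C$ large we may assume that $m$ and $n$ are large.

\textbf{Step 1: a long helix.} For real frequencies $\nu_1,\dots,\nu_m$ put
\[
Q_u=\mathrm{diag}(e^{i\nu_ju}),\qquad o=m^{-1/2}(1,\dots,1),\qquad\Gamma(u)=Q_uo.
\]
Then $\|\Gamma(u)-\Gamma(u')\|^2=\frac2m\sum_j(1-\cos\nu_j(u-u'))$. Let $N=e^{m/300}$, and draw the $\nu_j$ independently and uniformly from $[1,2]$.

For $u\ge3$ we have $\E\cos\nu_ju\le2/3$. By Hoeffding's inequality, the average of the $\cos\nu_ju$ exceeds $3/4$ with probability at most $e^{-m/288}$. This average is $2$-Lipschitz in $u$. A union bound over a grid of spacing $1/24$ gives frequencies for which it is at most $5/6$ on all of $[3,4N]$. For $|u|\le3$, each term satisfies $1-\cos\nu_ju\ge cu^2$.

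Divide the frequencies by their root mean square, which lies in $[1,2]$. We obtain $\|\Gamma'\|=1$, $\|\Gamma^{(l)}\|\le2^l$ and
\begin{equation}\label{eq:sep}
\|\Gamma(u)-\Gamma(u')\|\ge c_0\min(|u-u'|,1)\qquad\text{for }|u-u'|\le4N.
\end{equation}

Let $\mathcal T$ be the open $r$-neighborhood of $\Gamma([-N,N])$, for a small universal $r$. Suppose that $\|x-\Gamma(u_0)\|<r$ with $|u_0|\le N$. By \eqref{eq:sep}, every minimizer of $\frac12\|x-\Gamma(u)\|^2$ over $[-2N,2N]$ lies within $2r/c_0$ of $u_0$. On that interval the second derivative $1-\langle x-\Gamma(u),\Gamma''(u)\rangle$ lies in $[\frac12,\frac32]$. So there is a unique minimizer $\Theta(x)$. By the implicit function theorem $\Theta$ is smooth on $\mathcal T$, with
\begin{equation}\label{eq:gradtheta}
\nabla\Theta(x)=\frac{\Gamma'(\Theta)}{1-\langle x-\Gamma(\Theta),\Gamma''(\Theta)\rangle},\qquad\|\nabla^2\Theta\|=O(1).
\end{equation}
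Uniqueness also gives $\Theta(Q_ux)=u+\Theta(x)$ for $\|x-o\|<r$ and $|u|\le N$.

\textbf{Step 2: the losses.} Let $\zeta$ be a smooth odd function with $\zeta(u)=2$ for $u\ge1/4$. Define a smooth $3$-periodic function $w$ by
\[
w(u)=-\zeta(u),\qquad w(u+1)=\zeta(u),\qquad w(u+2)=2\qquad(|u|\le1/2).
\]
For every $u$, one of $w(u+1),w(u+2),w(u+3)$ equals $2$ and the other two are opposite. Clipping is odd. By \eqref{eq:gradtheta}, $\nabla\Theta$ is a multiple of $\Gamma'(\Theta)$ by a factor of at least $2/3$. Hence
\begin{equation}\label{eq:triple}
\sum_{j=1}^3\Pi_{B_1}[w(\Theta+j)\nabla\Theta]=\Gamma'(\Theta).
\end{equation}
The integral of $w$ over a period is $2$. Subtract from $w$, periodically, a smooth nonnegative bump of mass $2$ supported in $(1/4,3/4)$. There $w=-2$ and the vector is already clipped, so \eqref{eq:triple} still holds. The new $w$ has mean zero, so $w=F'$ for a smooth periodic function $F$.

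Let $\chi$ be a product of smooth cutoffs in $\|x-\Gamma(\Theta)\|^2$ and in $\Theta$. Choose it equal to $1$ on the \emph{core} $\{\|x-\Gamma(\Theta)\|\le r/2,\ |\Theta|\le N-2\}$, and zero if $\|x-\Gamma(\Theta)\|\ge3r/4$ or $|\Theta|\ge N-1$. It has compact support in $\mathcal T$, and its first two derivatives are $O(1)$. Define
\[
\bar\ell_0=\tfrac12\chi\,\|x-\Gamma(\Theta)\|^2,\qquad\bar\ell_j=-\chi\,F(\Theta+j)\quad(j=1,2,3),
\]
extended by zero. These functions are smooth, with Hessians of norm $O(1)$.

Let the dataset $\mathcal D_k$ contain $\lceil n/2\rceil$ copies of $\bar\ell_0$, $k$ copies of each of $\bar\ell_1,\bar\ell_2,\bar\ell_3$, and zero losses otherwise. On the core, $\nabla\bar\ell_0=x-\Gamma(\Theta)$ is not clipped. By \eqref{eq:triple}, the update there is
\[
\psi_v(x)=x-\kappa\big(x-\Gamma(\Theta(x))\big)+v\,\Gamma'(\Theta(x)),\qquad\kappa=\frac{h\lceil n/2\rceil}n,\quad v=\frac{hk}n.
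\]
It satisfies $\psi_v(Q_ux)=Q_u\psi_v(x)$ for $x$ near $o$. In the next two steps we treat $v$ as a continuous parameter.

\textbf{Step 3: one block.} Put $M=\lceil3/\kappa\rceil$, so that $3\le\kappa M\le4$ and $3\le hM\le8$. Let $\mathbf e=\Gamma'(0)$ and $A=I-\kappa(I-\mathbf e\mathbf e^\top)$. Suppose that $\|x-o\|\le2\epsilon$ and $0\le v\le\epsilon^2/M$. Then \eqref{eq:gradtheta} gives
\begin{equation}\label{eq:linear}
\psi_v(x)-o=A(x-o)+O(\kappa\epsilon^2),\qquad\partial_x\psi_v=A+O(\kappa\epsilon),\qquad\partial_v\psi_v=\mathbf e+O(\epsilon).
\end{equation}
Let $\mathcal C$ be the convex set of sequences $\xi=(\xi_0,\dots,\xi_{M-1})$ whose partial sums all have norm at most $\epsilon^2$. For $\xi\in\mathcal C$ and $y\perp\mathbf e$ with $\|y\|\le\epsilon$, put $x_0=o+y$ and $x_{i+1}=\psi_v(x_i)+\xi_i$. Summation by parts gives $\|\sum_{i<j}A^{j-1-i}\xi_i\|\le3\epsilon^2$. For small $\epsilon$, induction with \eqref{eq:linear} then gives
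\[
x_j-o=(1-\kappa)^jy+O(\epsilon^2),\qquad\|x_j-o\|\le2\epsilon\qquad(j\le M).
\]
In particular $\|x_M-o\|\le\epsilon$. Define
\[
\Delta=\Theta(x_M),\qquad y^+=Y(x_M),\qquad\text{where }Y(x)=Q_{-\Theta(x)}x-o.
\]
Then $x_M=Q_\Delta(o+y^+)$, with $|\Delta|\le2\epsilon$, $y^+\perp\mathbf e$ and $\|y^+\|\le\|x_M-o\|\le\epsilon$.

Since $\|A\|\le1$, a product of $l\le M$ Jacobians along the path equals $A^l+O(\epsilon)$. Thus, with $y$ varying in $\mathbf e^\perp$,
\[
\|\partial_yx_M\|\le e^{-3}+O(\epsilon),\qquad\|\partial_\xi x_M\|\le2\sqrt M,\qquad\partial_vx_M=M(\mathbf e+O(\epsilon)).
\]
At $x_M$ we have $\nabla\Theta=\mathbf e+O(\epsilon)$ and $\partial_xY=I-\mathbf e\mathbf e^\top+O(\epsilon)$. Fix $\epsilon\le r/4$ small enough that all the above holds and
\begin{equation}\label{eq:block}
\|\partial_y\Delta\|,\|\partial_yy^+\|\le\tfrac14,\qquad
\|\partial_\xi\Delta\|,\|\partial_\xi y^+\|\le4\sqrt M,\qquad
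\partial_v\Delta\ge\tfrac34M,\qquad\|\partial_vy^+\|\le\tfrac14M.
\end{equation}

\textbf{Step 4: many blocks.} Let $J=\lfloor N\rfloor$ and $T=JM$. For $\boldsymbol\xi=(\xi^0,\dots,\xi^{J-1})\in\mathcal C^J$ put
\[
y_0=0,\qquad y_{j+1}=y^+(y_j,\xi^j,v),\qquad U_v(\boldsymbol\xi)=\sum_{j<J}\Delta(y_j,\xi^j,v).
\]
By \eqref{eq:block}, $\|dy_j/dv\|\le M/3$ for all $j$. So $dU_v/dv\ge J(\frac34M-\frac1{12}M)$, and
\begin{equation}\label{eq:drift}
U_v\ge U_0+vT/2\quad\text{on }\mathcal C^J.
\end{equation}
For a variation of the noise, \eqref{eq:block} gives $\|dy_{j+1}\|\le\frac14\|dy_j\|+4\sqrt M\|d\xi^j\|$. Hence $\sum_j\|dy_j\|\le\frac{16}3\sqrt M\sum_j\|d\xi^j\|$, and
\[
|dU_0|\le6\sqrt M\sum_j\|d\xi^j\|\le6\sqrt T\,\|d\boldsymbol\xi\|.
\]
As $\mathcal C^J$ is convex, $U_0$ is $6\sqrt T$-Lipschitz on it. Let $\bar U$ be an extension to the whole space with the same Lipschitz constant.

\textbf{Step 5: the test.} Let $W_0=o$, and let $\boldsymbol\xi$ consist of independent $\mathcal N(0,\sigma^2I)$ vectors. In block $j$, give the algorithm the noise $Q_{u_j}\xi^j_i$, where $u_j$ is the sum of the increments $\Delta$ of the earlier blocks. If an earlier block left $\mathcal C$, put $u_j=0$. The rotation depends only on earlier blocks, so this noise has the correct law.

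On the event $\boldsymbol\xi\in\mathcal C^J$, the iterates stay within $2\epsilon$ of $\Gamma([-2\epsilon J,2\epsilon J])$. They therefore remain in the core and are never projected. By equivariance, $\Theta(W_T)=U_v(\boldsymbol\xi)$ on this event.

A standard Gaussian vector $\mathbf Z$ in $\R^{2m}$ satisfies $\E e^{\|\mathbf Z\|^2/4}=2^m$. Also $M\sigma^2\le32/H$. L\'evy's maximal inequality gives
\[
\Prob(\boldsymbol\xi\notin\mathcal C^J)\le J\,2^{m+1}e^{-\epsilon^4/(4M\sigma^2)}\le e^m2^{m+1}e^{-4m}\le e^{-m}.
\]

Choose $k=\lceil n/\sqrt J\rceil$ and $v=hk/n$. Since $n$ and $J$ are large, $3k\le\lfloor n/2\rfloor$ and $vM\le8k/n\le\epsilon^2$, as required. Moreover $v^2T/\sigma^2\ge h^2M/\sigma^2\ge3H/4$. Let $\bar u$ be a median of $\bar U(\boldsymbol\xi)$, and put
\[
\mathcal A=\{x\in\mathcal T:\Theta(x)\ge\bar u+vT/4\}.
\]
Write $P_0$ and $P_k$ for the laws of $W_T$ under $\mathcal D_0$ and $\mathcal D_k$. Gaussian concentration for $\bar U$, together with \eqref{eq:drift}, gives
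\begin{equation}\label{eq:test}
\max\{P_0(\mathcal A),\,1-P_k(\mathcal A)\}\le e^{-m}+\exp\Big(-\frac{v^2T}{1152\,\sigma^2}\Big)\le2e^{-c_1H}\le\frac14.
\end{equation}

The two datasets are joined by $3k$ replacements. Suppose first that $k=1$. For the output laws $P,P'$ of adjacent datasets, Cauchy--Schwarz gives $P'(\mathcal A)\le(e^{\varepsilon_\star}P(\mathcal A))^{1/2}$. Three applications and \eqref{eq:test} give $\frac34\le e^{7\varepsilon_\star/8}(2e^{-c_1H})^{1/8}$. So $\varepsilon_\star\ge cH$.

If $k\ge2$, then $k\le2n/\sqrt J$. By \eqref{eq:test}, one of the $3k$ adjacent pairs has total variation distance at least $1/(6k)$. Hence
\[
\varepsilon_\star\ge\frac1{18k^2}\ge\frac J{72n^2}\ge\frac{c\,e^{cH}}{n^2}.
\]
In both cases the lower bound in (b) follows. \qed

\subsection{Proof of Theorem~\ref{thm:batch}}\label{apx:batch}

Write $s_b=2\eta K/b$.

\textbf{Part (a).} Take $\tau$ from Lemma~\ref{lem:tail}(b) with $u=n/b$. If $T\le\tau$, composition and the monotonicity of $D_\alpha$ in $\alpha$ suffice. Otherwise let $V$ be the output of the run that uses the second dataset for the first $T-\tau$ steps and the first dataset afterwards. R\'enyi composition gives $D_{2\alpha-1}(V\|W_T')\le\tau\,\varepsilon_1(2\alpha-1)$.

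To compare $W_T$ with $V$, condition on the batches. Replace the first $T-\tau$ maps one at a time, as in the proof of Theorem~\ref{thm:account}. This gives
\[
\dG(W_T,V)\le s_bS(\tau)/\sigma\le s\sqrt{T_\star}/\sigma,\qquad\text{so}\qquad D_{2\alpha}(W_T\|V)\le\alpha s^2T_\star/\sigma^2.
\]
The weak triangle inequality \citep[Proposition~11]{mironov2017} states that
\[
D_\alpha(W_T\|W_T')\le\frac{\alpha-1/2}{\alpha-1}D_{2\alpha}(W_T\|V)+D_{2\alpha-1}(V\|W_T').
\]
The fraction is at most $3/2$ for $\alpha\ge2$.

\textbf{Part (b).} Condition on the batches and put $l=n/b$. The proof of Theorem~\ref{thm:account} applies with $s$ replaced by $s_b$ at the steps that use the replaced point, and by $0$ at the others. Number the epochs $j=0,1,\dots$ backwards from the last. In epoch $j$ the point is used once, at a step with $T-t\ge jl+1$.

Take $\tau$ from Lemma~\ref{lem:tail}(a), and put $j_0=\lceil\tau/l\rceil+1$. Let $z\equiv0$. Take $\beta_t=1$ and $a_t=s_b$ at the uses with $j<j_0$, and $\beta_t=a_t=0$ elsewhere. By monotonicity, $\gamma_{jl+1}$ is at most the average of the $l$ preceding terms. Therefore
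\[
\frac{\sigma\mu}{s_b}\le\sqrt{j_0}+\sum_{j\ge j_0}\gamma_{jl+1}\le\sqrt{2+\tau/l}+\frac{S(\tau)}l\le\sqrt2+\sqrt{T_\star/l},
\]
which is the claimed bound. \qed

\end{document}
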